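# Self-Auditing Bagging: Two teachers per query beat the square-root cost of subsample-and-aggregate

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsample-and-aggregate turns any learner that uses $m$ records into a differentially private predictor, and needs about $m\sqrt T/\epsilon$ records to answer $T$ binary queries. Differentially private bagging lowers this cost by training on overlapping subsets, but its analysis gains at most a factor of four in $T$. We show that overlap can change the exponent. For each query we train two fresh teachers on correlated subsets and publish their noisy votes. Each record correlates the agreement of these votes with its own secret sampling coins, and leaves when its score is too large. This is $(\epsilon,\delta)$-differentially private for every learner and for adaptive queries. It needs $\tilde O((mT^{1/3}+\sqrt{mT})/\epsilon)$ records, and with high probability at least half of the participating records stay throughout. For $\epsilon\le1$ and sufficiently small inverse-polynomial $\delta$, this is optimal up to logarithmic factors among black-box mechanisms that reproduce unanimous votes and make at most polylogarithmically many calls on each query. With one call per query, or with polynomially many teachers whose training sets are fixed in advance, $m\sqrt T/\epsilon$ records remain necessary up to logarithmic factors.

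## 1 Introduction

Subsample-and-aggregate [2] is the standard way to obtain private predictions from a learner that cannot be analysed. It splits $N$ records into chunks of size $m$, trains a teacher on each, and releases noisy votes. Write

$$\nu=\epsilon N/m .$$

Up to logarithmic factors, the privacy budget lasts for $\nu^2$ queries. To our knowledge this is the best published guarantee for arbitrary learners and arbitrary queries.

Jordon, Yoon and van der Schaar [1] proposed to partition the data many times and to keep a personalised accountant for each record. A record is charged less when the teachers trained on it disagree. Their factor of improvement is at most four, however many partitions are used. This leaves open whether overlapping teachers can do more than improve a constant, and how many teachers it would take.

We show that two teachers per query change the exponent. The table gives the number of queries that a private black-box mechanism can answer while reproducing unanimous votes. It ignores logarithmic factors and assumes $\epsilon\le1$, a sufficiently small inverse-polynomial $\delta$, and $\nu$ at least polylogarithmic. Section 5 defines the model.

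| Access to the learner | Achievable | Limit |
|---|---|---|
| Polynomially many training sets, fixed in advance | $\nu^2$ (known) | $\nu^2$ |
| One call per query | $\nu^2$ (known) | $\nu^2$ |
| Two calls per query | $\nu^2\min\{\nu,m\}$ | $\nu^2\min\{\nu,m\}$ |
| $q\ge2$ calls per query, $q$ at most polynomial | $\nu^2\min\{\nu,m\}$ | $\nu^2\min\{q^2\nu,m\}$ |

The mechanism never computes a sensitivity. Two teachers that share a record agree slightly more often when that record matters, so a record can estimate its own influence from the public votes and its own coins. At sampling rate $p$, its score drifts by about $p$ times its total influence, with noise $\sqrt{pT}$. An influence above $\sqrt{T/p}$ is therefore noticed. The variance of the privacy loss is about $p^2$ times the influence, which leaves $\sqrt{p^3T}$ in place of the usual $p^2T$.

A call trains a teacher and evaluates it once. This is cheap for nearest neighbours and in-context learners, and expensive for large models. The first row of the table shows that some retraining is unavoidable.

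## 2 Related Works

PATE [3, 4] and the stability-based method of [5] save privacy when teachers agree. On contested queries they compose at the square-root rate, as does the model-agnostic predictor of [6]. Much better dependence on $T$ is possible given a known hypothesis class together with restrictions on the queries or on the class [7, 8]. PAC privacy [9] exploits the stability of an arbitrary predictor under a different privacy definition.

Linder et al. [10] and Steinke and Steinke [11] privately evaluate one black-box statistic, and [11] trades records against calls. The vector-valued evaluator of [12] does not restrict the number of calls. We study the trade-off between records and calls for a stream of queries.

Removing a record when its budget is spent appears in [13, 14]. The filter of Feldman and Zrnic [14] needs a charge that is valid whatever the other records are. Per-instance losses [15], like the charges in [1], depend on the other records. So does the influence that we estimate.

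Soloff, Barber and Willett [16] show that bagging makes the average record uninfluential, and Blanc [17] proves a related bound for adaptive data analysis. Our bound on the number of departures is an inequality of this kind. We express it through noise stability and noisy influences [18].

Correlating outputs with secret inclusion coins is the idea behind one-run auditing [19], which gives lower bounds on $\epsilon$. Filtering records has also been evaluated as a defence against audits [20]. Here the audit enforces a worst-case upper bound on $\epsilon$. Our lower bounds build on the fingerprinting method [21, 22]. The additional step is to hide the traced records from a mechanism that is searching for them.

## 3 Differential Privacy

A dataset is a finite set of records with distinct identifiers. Two datasets are neighbouring if one is the other with a record removed.

**Definition 1.** A mechanism is $(\epsilon,\delta)$-differentially private if, for every adaptive analyst, all neighbouring $\mathcal D,\mathcal D'$ and every set $O$ of transcripts,
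$$\mathbb P_{\mathcal D}(O)\le e^\epsilon\,\mathbb P_{\mathcal D'}(O)+\delta .$$

**Definition 2.** A *query* is a function $f$ from datasets to $[-1,1]$. A *call* to $f$ at $S$ returns a sign with mean $f(S)$, independently of other calls.

For prediction, $f(S)$ is the expected vote, at the query point, of a teacher trained on $S$. A *$p$-subsample* keeps each record independently with probability $p$. Throughout, $0<\epsilon\le1$, and $c,C$ are positive absolute constants that may change between occurrences.

We use four standard facts.

* **Freedman's inequality** [23]. A martingale $M_t$ starting at $0$, with increments at most $b$ in absolute value and predictable variation $V_t$, satisfies
$$\mathbb P(\exists t:|M_t|\ge s,\ V_t\le v)\le2\exp\big(-s^2/(2v+2bs/3)\big).$$
* **Subsampling** [24]. A $(1,\delta)$-private mechanism run on an $(\epsilon/2)$-subsample is $(\epsilon,\delta)$-private.
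* **Group privacy.** An $(\epsilon,\delta)$-private mechanism is $(1,2\delta/\epsilon)$-private for the removal of $\lfloor1/\epsilon\rfloor$ records.
* **Fourier expansion** [18]. For independent Bernoulli$(p)$ bits, the functions $\chi_A(x)=\prod_{j\in A}(x_j-p)/\sqrt{p(1-p)}$ form an orthonormal basis. If $x'$ keeps each bit of $x$ with probability $\rho$ and otherwise redraws it, then $\mathbb E[\chi_A(x')\mid x]=\rho^{|A|}\chi_A(x)$.

## 4 Self-Auditing Bagging

Fix a number of rounds $T$, a rate $p$ and a block length $r\le1/p$. Set

$$L=\log\frac{12}\delta,\qquad \ell=\lceil\log_2 2T\rceil,\qquad\gamma=\frac1{2\ell},\qquad H=2^{-20}\frac{\gamma\epsilon^2}{pL}.$$

We assume

$$H\ge6L\qquad\text{and}\qquad H^2\ge64\gamma pTL. \tag{1}$$

These conditions hold when $p\le c\epsilon^2/(\ell L^2)$ and $T\le c\epsilon^4/(p^3\ell L^3)$.

A *label* is a pair of bits $\omega=(\omega^1,\omega^2)$. The first is Bernoulli$(p)$. The second copies the first with probability $1-\gamma$ and is otherwise a fresh Bernoulli$(p)$ bit. The *score* of a label is

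$$\psi(\omega)=(-1)^{\omega^1+\omega^2}\,\frac{\gamma p(1-p)}{\mathbb P(\omega)} .$$

Each of the four labels has probability at least $\gamma p(1-p)$. Hence $|\psi|\le1$ and $\mathbb E\psi^2\le\mathbb E|\psi|\le4\gamma p$.

**Algorithm 1** Self-auditing bagging

Initially every record $u$ is active and has counter $C_u=0$. In round $t=1,\dots,T$, with active set $\mathcal D_t$:

1. Receive a query $f_t$.
2. Each $u\in\mathcal D_t$ draws a fresh secret label $\omega_u$.
3. Independently for each $u\in\mathcal D_t$ and $i\in\{1,2\}$, let $X_u^i=\omega^i_u$ with probability $1/2$, and otherwise draw $X^i_u$ from Bernoulli$(p)$.
4. For $i=1,2$, call $f_t$ at $\{u:X^i_u=1\}$, flip the result with probability $1/4$, and release it as $y^i_t$.
5. Each $u\in\mathcal D_t$ adds $\psi(\omega_u)y_t^1y_t^2$ to $C_u$, and is flagged if $C_u\ge H$.
6. If $r$ divides $t$, all flagged records leave permanently.

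**Theorem 1.** Assume (1). Against any adaptive analyst, Algorithm 1 has the following properties.

(a) It is $(\epsilon,\delta)$-differentially private.

(b) Given the past, each $y_t^i$ has mean $\frac12\mathbb Ef_t(S)$, where $S$ is a $p$-subsample of $\mathcal D_t$.

(c) With probability at least $1-|\mathcal D|\delta$, at most $2^{17}pTL/\epsilon^2$ records leave, and every $u$ that leaves satisfies
$$\sum_{t:\,u\in\mathcal D_t}\mathbb E\big(f_t(S\cup\{u\})-f_t(S)\big)^2\ge\frac{2^{-17}\epsilon^2}{p^2L},$$
where $S$ is a $p$-subsample of $\mathcal D_t\setminus\{u\}$.

Part (b) is immediate, since each $X^i$ is a vector of independent Bernoulli$(p)$ bits. We prove (c) and then (a).

### 4.1 What the personalised counters measure

Condition on the past and regard $f=f_t$ as a function on $\{0,1\}^{\mathcal D_t}$. For active $u$, expand its difference in coordinate $u$ as

$$\partial_uf=f|_{x_u=1}-f|_{x_u=0}=\sum_{A\not\ni u}\phi_u(A)\chi_A,\qquad\phi_u(A)=\frac{\hat f(A\cup\{u\})}{\sqrt{p(1-p)}} .$$

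Note that $\sum_A\phi_u(A)^2=\mathbb E(\partial_uf)^2\le4$. Let $\Delta^i=\mathbb E[\partial_uf(X^i)\mid\omega^i]$. This depends only on the labels of the other records, and equals $\sum_A2^{-|A|}\phi_u(A)\chi_A(\omega^i)$. Therefore

$$J_{u,t}:=\mathbb E(\Delta^i)^2=\sum_A4^{-|A|}\phi_u(A)^2,\qquad I_{u,t}:=\mathbb E\Delta^1\Delta^2=\sum_A\Big(\frac{1-\gamma}4\Big)^{|A|}\phi_u(A)^2 .$$

The counter will measure $I$, while the privacy loss is governed by $J$.

**Lemma 1.** The expected increment of $C_u$ is $d_{u,t}=\gamma p(1-p)I_{u,t}/16\ge0$. Moreover,

$$\sum_{u\in\mathcal D_t}d_{u,t}\le\frac\gamma{16}\qquad\text{and}\qquad J_{u,t}\le2I_{u,t}+\frac1T .$$

*Proof.* Given all labels, $y^1$ and $y^2$ are independent. Changing $\omega^i_u$ from $0$ to $1$ raises $\mathbb P(X^i_u=1)$ by $1/2$, so it changes the mean of $y^i$ by $\Delta^i/4$. Averaging against $\psi(\omega_u)$ takes this difference in both coordinates and multiplies by $\gamma p(1-p)$. The result is $\gamma p(1-p)\Delta^1\Delta^2/16$. Averaging over the other labels gives $d_{u,t}$.

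Next,
$$\sum_up(1-p)I_{u,t}=\sum_{A\ne\emptyset}|A|\Big(\frac{1-\gamma}4\Big)^{|A|-1}\hat f(A)^2\le\mathbb Ef^2\le1 .$$

Finally, $(1-\gamma)^{|A|}\ge1/2$ when $|A|\le\ell$. The sets with $|A|>\ell$ contribute at most $4^{-\ell}\le1/T$ to $J_{u,t}$. $\square$

**Lemma 2.** For each record $u$, with probability at least $1-2e^{-L}$ both statements below hold. The sums run over the rounds in which $u$ is active.

(i) If $u$ is flagged, then $\sum_td_{u,t}\ge H/2$.

(ii) $\sum_tJ_{u,t}\le129H/(\gamma p)$.

*Proof.* The counter minus its accumulated drift is a martingale with increments at most $2$ and predictable variation at most $4\gamma pT$. By Freedman's inequality and (1), it stays within $H/2$ of zero except with probability

$$2\exp\big(-H^2/(32\gamma pT+8H/3)\big)\le2e^{-L}.$$

On this event (i) is immediate.

Up to and including the round in which $u$ is first flagged, $C_u<H+1$. The drift accumulated by then is at most $3H/2+1$. The rest of the block adds at most $r\gamma p/4\le1$. Thus $\sum_td_{u,t}\le2H$. Since $p\le1/2$, this gives $\sum_tI_{u,t}\le64H/(\gamma p)$, and (ii) follows from Lemma 1. $\square$

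*Proof of Theorem 1(c).* Apply Lemma 2 to all records. The total drift is at most $\gamma T/16$, and each flagged record accounts for at least $H/2$ of it. So at most $\gamma T/(8H)=2^{17}pTL/\epsilon^2$ records are flagged. Each has $\sum_tI_{u,t}\ge8H/(\gamma p)$, and $I_{u,t}\le\mathbb E(\partial_uf_t)^2$. $\square$

### 4.2 Bounding the privacy loss

Adding a record can change which other records leave. We handle this by revealing their labels to the adversary.

Fix $u\in\mathcal D$ and, without loss of generality, a deterministic analyst. Let $z_t$ consist of $y^1_t$, $y^2_t$ and the labels of all active records other than $u$. The history $z_{<t}$ determines $f_t$ and the set of other active records, by the same rule on $\mathcal D$ and on $\mathcal D\setminus\{u\}$.

Given this history, let $P_t$ be the law of $z_t$ when $u$ takes part, and $Q_t$ its law when $u$ does not. Put $R_t=P_t(z_t)/Q_t(z_t)$.

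**Lemma 3.** We have $|\log R_t|\le16p$ and

$$0\le\mathbb E_{P_t}\log R_t\le16p^2J_{u,t},\qquad\mathbb E_{P_t}(\log R_t)^2\le64p^2J_{u,t}.$$

*Proof.* The other labels have the same law under $P_t$ and $Q_t$. Condition on them, and let $g^i$ be the conditional mean of $f_t(X^i)$ with $u$ absent. Given also $(X_u^1,X_u^2)$, the two answers are independent, and $y^i$ has mean $(g^i+X^i_u\Delta^i)/2$. Hence

$$R_t=\mathbb E_{X_u}\prod_{i=1}^2(1+X_u^ie^i),\qquad e^i=\frac{y^i\Delta^i/2}{1+y^ig^i/2},\qquad|e^i|\le|\Delta^i|\le2 .$$

Each $X_u^i$ has mean $p$, and $|e^1e^2|\le|\Delta^1|+|\Delta^2|$. Therefore

$$|R_t-1|\le2p(|\Delta^1|+|\Delta^2|)\le8p\le\tfrac12 .$$

It follows that $\mathbb E(R_t-1)^2\le16p^2J_{u,t}$ under either law. Now use $|\log R_t|\le2|R_t-1|$, together with the fact that Kullback–Leibler divergence lies between $0$ and the $\chi^2$ divergence. $\square$

*Proof of Theorem 1(a).* The departure time of $u$ depends on its secret labels, which are correlated with the answers. We put these labels into both experiments. Let $\pi_t(\cdot\mid z_{\le t})$ be the conditional law of the round-$t$ label of $u$ given $z_t$, when $u$ takes part. Define two laws on sequences $(z_t,\omega_{u,t})_{t\le T}$.

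* Under $P$, run the algorithm on $\mathcal D$. After $u$ leaves, continue to draw dummy labels from $\pi_t$.
* Under $Q$, draw $z_t$ from $Q_t$ and then draw $\omega_{u,t}$ from $\pi_t$.

Under $Q$, the sequence $(z_t)$ is distributed as in a run on $\mathcal D\setminus\{u\}$. In both experiments let $\tau$ be the last round in which $u$ would be active, as computed from the sequence. The factors $\pi_t$ cancel, so the log-likelihood ratio of the first $t$ rounds is

$$\Lambda_t=\sum_{s\le\min(t,\tau)}\log R_s .$$

Work under $P$. Whether $u$ is active in round $s$ is determined by earlier rounds. By Lemmas 2(ii) and 3, except with probability $2e^{-L}$, the sum of the conditional variances is at most

$$v=64p^2\cdot\frac{129H}{\gamma p}\le\frac{\epsilon^2}{64L},$$

and the sum of the conditional means lies in $[0,v/4]\subseteq[0,\epsilon/4]$.

The centred increments are at most $32p$, and (1) gives $p\le\epsilon/(172L)$. Freedman's inequality at level $\epsilon/4$ has failure probability at most

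$$2\exp\big(-\epsilon^2/(32v+86p\epsilon)\big)\le2e^{-L}.$$

So the event $\mathcal B=\{\max_t|\Lambda_t|>\epsilon/2\}$ has $P(\mathcal B)\le4e^{-L}$.

At the first time that $|\Lambda_t|$ exceeds $\epsilon/2$, it is at most $\epsilon/2+16p\le\epsilon$. Changing measure at that time gives $Q(\mathcal B)\le e^\epsilon P(\mathcal B)\le\delta$. Outside $\mathcal B$, the two laws are within a factor $e^\epsilon$. Both privacy inequalities follow, and the analyst's transcript is a function of $(z_t)$. $\square$

### 4.3 Private prediction

**Theorem 2.** Let $0<\eta\le1/2$ and $0<\beta,\delta\le1/2$. Suppose that the public size $N$ of the dataset satisfies

$$N\ge\frac{C\log^C(NT/\beta\delta)}\epsilon\Big(mT^{1/3}+\sqrt{mT/\eta}\Big).$$

For any binary learner there is an $(\epsilon,\delta)$-private predictor for $T$ adaptive queries that makes $O(\log(T/\beta))$ calls per query. It enrols a random subset of the data, and its active set is determined before each query arrives. With probability at least $1-\beta$:

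(a) at least a $1-\eta$ fraction of the enrolled records stay active throughout;

(b) on every query, if a teacher trained on a uniform $m$-subset of the active set votes for a label with probability at least $3/4$, then the predictor returns that label.

With only two calls per query, (a) still holds. On that event the conditional mean of each released vote is between $0.49$ and $0.5$ times the mean teacher vote.

*Proof.* Enrol an $(\epsilon/2)$-subsample. Run Algorithm 1 on it for $rT$ rounds, with privacy parameters $(1,\min\{\delta,\beta/3N\})$ and

$$p=\frac{320m}{\epsilon N},\qquad r=\lceil40\log(3T/\beta)\rceil .$$

Give each query one block, and answer with the majority of the votes $y^1$ in that block. A call at $S$ trains on a uniform $m$-subset of $S$, or returns a uniform sign if $|S|<m$.

The bound $N\gtrsim mT^{1/3}/\epsilon$ gives (1) and $r\le1/p$. Privacy follows from Theorem 1(a) and subsampling.

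Except with probability $\beta/3$, at least $\epsilon N/4$ records enrol. Except with a further probability $\beta/3$, at most $2^{17}prTL$ leave. This number is at most $\eta\epsilon N/4$ because $N\gtrsim\sqrt{mT/\eta}/\epsilon$, which proves (a).

While at least $\epsilon N/8$ records are active, a $p$-subsample has expected size at least $40m$. It has fewer than $m$ records with probability at most $e^{-5}<0.01$. This gives the stated mean of each vote. Within a block the votes $y^1$ are conditionally independent, so Hoeffding's inequality and a union bound give (b). For two calls per query, take $r=1$. $\square$

The same audit protects outputs from arbitrarily large sets, at the cost of a third call.

**Theorem 3.** Suppose that in round $t$ the analyst supplies a distribution $\mu_t$ on a finite set, and a black box mapping each $S$ to a density $k_S$ with respect to $\mu_t$, with values in $[1/2,3/2]$. Release a sample $o$ from $k_{S^0}$, where $S^0$ is an independent $p$-subsample of the active set. Then draw $o^*\sim\mu_t$ and run a round of Algorithm 1 on

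$$f_t(S)=2(k_S(o^*)-1).$$

With a smaller absolute constant in $H$, and under (1), this mechanism is $(\epsilon,\delta)$-private. With probability at least $1-|\mathcal D|\delta$, at most $CpTL/\epsilon^2$ records leave.

*Proof.* Append $o$ and $o^*$ to $z_t$, and replace $d,I,J$ by their averages over $o^*$. Lemmas 1 and 2 are unchanged. The ratio $R_t$ gains the factor

$$1+p\,\frac{\mathbb E[k_{S\cup\{u\}}(o)-k_S(o)]}{\mathbb Ek_S(o)},$$

where $S$ is a $p$-subsample of the other active records. This differs from $1$ by at most $p|\phi_u(\emptyset)|\le\min\{2p,p\sqrt{J_{u,t}}\}$, with $\phi_u$ and $J_{u,t}$ evaluated at $o^*=o$. Under either law, $o$ has density at most $3/2$ with respect to $\mu_t$. So Lemma 3 holds with larger constants, and the proof of Theorem 1 applies. $\square$

**Remarks.** (i) The privacy proof for $u$ needs only that the participation of the other records is determined by the answers and their labels. Each individual can therefore run their own counter, with their own $(\epsilon_u,\delta_u)$ satisfying (1). This gives personalised budgets, as suggested in [1].

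(ii) By Theorem 1(c), with high probability nobody leaves if the learner is sufficiently stable. Stability then preserves the full dataset without being assumed for privacy.

(iii) Departures are harmless for consistent learners. Take i.i.d. realizable data and a class of VC dimension $d$, and set $\eta=\alpha$ and $m=\lceil(d\log(N+1)+\log(1/\alpha))/\alpha\rceil$. By the relative VC bound, with high probability every hypothesis of risk above $4\alpha$ errs on a $2\alpha$ fraction of the enrolled records. It thus errs on an $\alpha$ fraction of every active set. By Sauer's lemma, some such hypothesis fits a random $m$-subset with probability at most $(N+1)^de^{-\alpha m}\le\alpha$. The mean teacher risk is at most $5\alpha$, so the true label has a $3/4$ majority outside a set of mass $20\alpha$.

## 5 Lower Bounds

For the lower bounds, queries are deterministic, sign-valued and fixed in advance. A mechanism may read its records and compute without restriction.

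**Definition 3.** A *$q$-call mechanism* accesses $f_t$ only in round $t$, through at most $q$ adaptively chosen calls at subsets of its input. It then outputs a sign $y_t$. It is a *fixed ensemble* if all calls in all rounds come from one family of at most $q$ subsets, chosen before the first call.

The mechanism is *sound* if the following holds on every dataset of size $N$, for every sequence of queries and every $t$. If $f_t$ takes the same value on all subsets of size at least $m$, then $y_t$ equals that value with probability at least $2/3$.

The labelling stage of [1] is a fixed ensemble. Its $q$ is the total number of teachers across all partitions.

**Theorem 4.** Let $\nu=\epsilon N/m\ge1$ and $\delta\le c/(Nq)^2$. Suppose that a sound $q$-call mechanism answers $T$ queries and is $(\epsilon,\delta)$-private for every sequence of queries. Then:

(a) $T\le Cq^2\nu^3\log^4(24\nu q)$;

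(b) $T\le C\nu^2m\log(24q)$;

(c) $T\le C\nu^2\log^3(24q)$ if it is a fixed ensemble;

(d) $T\le C\nu^2$ if $q=1$.

Fix a dataset $\mathcal D$ of size $N$ and order its records. Each of our queries equals $+1$ on sets of size less than $m$, and otherwise depends only on the first $m$ elements of the set. We may therefore treat every informative call as a call at an $m$-set. The queries are random. Privacy and soundness hold for each realisation, and so also after averaging.

### 5.1 Two lemmas

**Lemma 4.** Suppose that the laws of $Z$ and $Z'$ satisfy the $(\epsilon,\delta)$ inequality in both directions, and that $Z'$ is symmetric. If $\mathbb EZ'^2\le v$ and $\mathbb EZ^2\le V$, then $\mathbb EZ\le2\epsilon\sqrt v+3\sqrt{\delta V}$.

*Proof.* Integrating the upper and lower tails up to $R$ gives

$$\mathbb EZ\le(e^\epsilon-e^{-\epsilon})\,\mathbb E\max(Z',0)+2\delta R+V/R .$$

Use $\mathbb E\max(Z',0)\le\sqrt v/2$ and optimise over $R$. $\square$

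Let $\Theta=\sqrt{2\log(24q)}$, and let the $\theta_t$ be independent and uniform on $[-\Theta,\Theta]$.

**Lemma 5.** Suppose that $f_t(S)=\operatorname{sign}(\theta_t+\zeta_t(S))$ on $m$-sets, where each $\zeta_t(S)$ is standard Gaussian and $\zeta_t$ is generated from fresh randomness. Let $F(\theta)=\mathbb E[y_t\mid\theta_t=\theta]$. If $F$ is continuously differentiable, then

$$\mathbb EF'(\theta_t)\ge\frac1{6\Theta}.$$

For a fixed ensemble, the same holds if this form of $f_t$ fails on some member of the family with probability at most $1/24$.

*Proof.* At $\theta_t=\Theta$, couple the run with one in which $f_t$ is identically $+1$. The calls of the latter run do not depend on the fresh randomness. The two runs therefore agree except with probability $qe^{-\Theta^2/2}+1/24=1/12$. Soundness gives $F(\Theta)\ge1/3-2/12=1/6$. Likewise $F(-\Theta)\le-1/6$. Now integrate $F'$. $\square$

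### 5.2 The cubic barrier

*Proof of Theorem 4(a).* Let $G$ be a uniform subset of $\mathcal D$ of size $\lfloor1/\epsilon\rfloor$. For each $m$-set $S$,

$$\mu:=\mathbb E|S\cap G|\in[1/(2\nu),1/\nu].$$

For an amplitude $a\ge0$ to be chosen, put

$$f_t(S)=\operatorname{sign}\big(\theta_t+a\sigma_t|S\cap G|+\zeta_t(S)\big),$$

with independent uniform signs $\sigma_t$ and independent standard Gaussians $\zeta_t(S)$. We will choose $a$ so that the answers correlate with $\sigma$ before the mechanism can identify $G$.

Write $\mathbb P_a$ for the run on $\mathcal D$. We may assume that no set is called twice in a round. Pad each round to exactly $q$ calls using ignored calls with fresh noise. Let $S_{t,l}$ be the $l$-th set of round $t$, and let $\theta_t+\xi_{t,l}$ be the real number whose sign is returned.

The *view* $W$ consists of the mechanism's coins and all $\theta_t$ and $\xi_{t,l}$. It determines the calls and the answers. Define

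$$w_{t,l}=|S_{t,l}\cap G|,\qquad s_t=\sum_lw_{t,l}\xi_{t,l},\qquad v_t=\sum_lw_{t,l}^2,$$

$$U=\sum_ty_ts_t,\qquad M=\sum_t(s_t^2-v_t).$$

*Step 1: moments at $a=0$.* Under $\mathbb P_0$, the $\xi_{t,l}$ are independent standard Gaussians, and $G$ is independent of $W$. Differentiating the Gaussian density gives $F'(\theta)=\mathbb E_0[y_t\sum_l\xi_{t,l}\mid\theta_t=\theta]$. Lemma 5 then yields

$$\mathbb E_0U\ge\frac{\mu T}{6\Theta}.$$

The $k$-th factorial moment of $w_{t,l}$ is at most $\mu^k\le\mu$. Hence $\mathbb E_0w_{t,l}^2\le2\mu$ and $\mathbb E_0w_{t,l}^4\le15\mu$.

Given $G$, the sum $s_t$ is a martingale sum. So $\mathbb E_0s_t^2\le2q\mu$, and Burkholder's inequality [25] gives

$$\mathbb E_0s_t^4\le C\,\mathbb E_0\Big(\sum_lw_{t,l}^2\xi_{t,l}^2\Big)^2\le Cq^2\mu .$$

By Cauchy–Schwarz, $\mathbb E_0|s_t|^3\le Cq^{3/2}\mu$ and $\mathbb E_0v_t^2\le15q^2\mu$. The terms of $M$ are martingale differences, so $\mathbb E_0M^2\le Cq^2\mu T$. Consequently

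$$X:=\mu T+q^{-2}\Big(M^2+\sum_ts_t^4\Big)+q^{-3/2}\sum_t|s_t|^3$$

satisfies $\mathbb E_0X\le C_1\mu T$ for an absolute constant $C_1$. Informally, $X$ measures how closely the mechanism has examined $G$.

*Step 2: choosing a scale.* Let $\kappa=1/(12C_1\Theta)$. Then $\mathbb E_0(U-\kappa X)\ge\mu T/(12\Theta)$, while $\mathbb E_0U^2\le2q\mu T^2$. By Cauchy–Schwarz,

$$\mathbb P_0(U\ge\kappa X)\ge\frac\mu{288q\Theta^2}=:2\pi_0 .$$

By Markov's inequality, $X>C_1\mu T/\pi_0$ has probability at most $\pi_0$. Split the remaining range of $X$ into $O(\log(1/\pi_0))$ dyadic intervals. For some $x\ge\mu T$, the event

$$\mathcal E=\{U\ge\kappa x/2,\ X\le x\}$$

then has $\mathbb P_0(\mathcal E)\ge\pi_1:=c_1/(\nu q)^2$, for an absolute constant $c_1>0$. Set $a=(q^2x)^{-1/4}$.

*Step 3: changing measure.* Given $G$ and $\sigma$, the likelihood ratio of $W$ between $\mathbb P_a$ and $\mathbb P_0$ is $\prod_t\exp(a\sigma_ts_t-a^2v_t/2)$. Averaging over $\sigma$ gives $\prod_t\cosh(as_t)e^{-a^2v_t/2}$.

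Use $\log\cosh z\ge z^2/2-z^4/12$. On $\mathcal E$, the logarithm of the ratio is at least

$$\frac{a^2M}2-\frac{a^4}{12}\sum_ts_t^4\ge-\frac12-\frac1{12}.$$

Hence $\mathbb P_a(\mathcal E)\ge\pi_1/2$.

*Step 4: the attack.* Let $Z=\sum_t\sigma_ty_t$. Under $\mathbb P_a$, given $(G,W)$, the $\sigma_t$ are independent with means $\tanh(as_t)$. Since $|\tanh z-z|\le|z|^3/3$, on $\mathcal E$ we have

$$\mathbb E_a[Z\mid G,W]\ge aU-\frac{a^3q^{3/2}x}3\ge ax\Big(\frac\kappa2-\frac13\sqrt{q/x}\Big).$$

Suppose that $T\ge Kq^2\nu^3$, where $K=C_2\log^4(24\nu q)$ and $C_2$ is large. Then $x\ge Kq^2/2$, so the last bracket is at least $\kappa/4$. Also

$$ax=x^{3/4}q^{-1/2}\ge(K/8)^{1/4}\sqrt T .$$

The conditional mean is thus at least $2\lambda\sqrt T$, where $\lambda=(\kappa/8)(K/8)^{1/4}\ge2$. The conditional variance is at most $T$. Chebyshev's inequality gives

$$\mathbb P_a(Z\ge\lambda\sqrt T)\ge\pi_1/4 .$$

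On the input $\mathcal D\setminus G$, the answers are independent of $\sigma$. By Hoeffding's inequality the same event has probability at most $e^{-\lambda^2/2}$. Group privacy now requires

$$\pi_1/4\le e^{1-\lambda^2/2}+2\delta/\epsilon .$$

We have $\lambda^2\ge c\sqrt{C_2}\log(24\nu q)$, so the first term is below $\pi_1/8$ for large $C_2$. The assumption on $\delta$ puts the second below $\pi_1/8$ as well. This is a contradiction. $\square$

### 5.3 Small teachers, fixed ensembles and single calls

*Proof of Theorem 4(b) and (c).* Choose a set $B\subseteq\mathcal D$ of size $h$ and a variance $b$ as follows. In each case, draw independent $z_{t,j}\sim\mathcal N(0,b)$ for $j\in B$.

* For (b), take $B=\mathcal D$ and $b=m$. Let $f_t(S)$ be the sign of the average of $\theta_t+z_{t,j}$ over $j\in S$.
* For (c), take $B$ uniform with $h=\min\{N,\lceil(N/m)\log(24q)\rceil\}$, and take $b=1$. Let $f_t(S)$ be the sign of $\theta_t+z_{t,j}$ for the first $j\in S\cap B$, or $+1$ if there is none.

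In case (c) the family is independent of $B$. All its $m$-sets therefore meet $B$ except with probability $1/24$, so Lemma 5 applies in both cases.

The query depends on $\theta_t$ only through the variables $\theta_t+z_{t,j}$. Differentiating their Gaussian density gives $F'(\theta)=b^{-1}\mathbb E[y_t\sum_{j\in B}z_{t,j}\mid\theta_t=\theta]$. With $Z_j=\sum_ty_tz_{t,j}$, we obtain

$$\mathbb E\sum_{j\in B}Z_j\ge\frac{bT}{6\Theta}.$$

Fix $B$ and $j\in B$. On the input $\mathcal D\setminus\{j\}$, the answers are independent of $(z_{t,j})_t$. Lemma 4, with $v=bT$ and $V=bT^2$, gives

$$\frac{bT}{6\Theta}\le h\big(2\epsilon\sqrt{bT}+3T\sqrt{b\delta}\big).$$

By the assumption on $\delta$, the term containing $\delta$ is at most half of the left side. Hence $T\le(24\Theta\epsilon h)^2/b$, which proves both claims. $\square$

*Proof of Theorem 4(d).* Take $G$ and $\mu$ as in Section 5.2. Let $\sigma_t,\sigma'_t$ be independent uniform signs. Put $f_t(S)=\sigma_t$ if $S$ meets $G$, and $f_t(S)=\sigma_t'$ otherwise.

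A single informative call returns a fresh uniform sign whatever $G$ is. The mechanism's view is therefore independent of $G$, and has the same law as with independent uniform unanimous queries. By soundness, $y_t$ has correlation at least $1/3$ with the reply, counting rounds without an informative call as zero.

Independently of the view, the called set meets $G$ with a fixed probability that is at least $1-e^{-\mu}\ge\mu/2$. In that case the reply is $\sigma_t$, and otherwise $\sigma_t$ is independent of the view. So $Z=\sum_t\sigma_ty_t$ has mean at least $\mu T/6$.

On $\mathcal D\setminus G$, the answers are independent of $\sigma$. Group privacy and Lemma 4 give

$$\mu T/6\le2\sqrt T+3T\sqrt{2\delta/\epsilon}.$$

The last term is at most $\mu T/12$, so $T\le C\nu^2$. $\square$

**Corollary 1.** Let $\epsilon\le1$, $2\le q\le\operatorname{polylog}N$ and $N^{-O(1)}\le\delta\le c/(Nq)^2$. Suppose that $\nu$ exceeds a sufficiently large polylogarithm of $N$. Then the largest number of queries that a sound $(\epsilon,\delta)$-private $q$-call mechanism can answer is

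$$\tilde\Theta\big(\nu^2\min\{\nu,m\}\big).$$

*Proof.* The upper limit is Theorem 4(a) and (b). For the construction, use the two-call version of Theorem 2 with $\eta=1/2$ and $\beta=0.01$, and output $y^1_t$. A unanimous vote is reproduced with probability at least $\frac34\cdot0.98>\frac23$. $\square$

## 6 Discussion

Overlapping teachers do give a polynomial improvement over subsample-and-aggregate. In the black-box model, a polynomial number of partitions drawn in advance gains only logarithmic factors. Two correlated teachers per query, with records leaving in response to their votes, multiply the number of queries by $\min\{\nu,m\}$ up to logarithmic factors. A single call per query does not achieve this gain, and polylogarithmically many do not improve on it by more than such factors.

The results are asymptotic. We have not optimised the constants, and we claim no improvement at the sample sizes used in the experiments of [1].

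Three questions remain open. (i) For polynomially large $q$, we do not know whether the limit $\nu^2\min\{q^2\nu,m\}$ can be attained. (ii) Theorem 4(a) caps the calls on each query, and does not cover mechanisms that concentrate an average budget on a few queries. (iii) Algorithm 1 retrains in every round, and the least total number of trainings needed for its query budget is unknown.
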